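# A SHORT PROOF OF ASYMPTOTIC NORMALITY FOR DATA-DRIVEN SPLINE ESTIMATORS IN A PARTIALLY LINEAR MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Shiau (1994) proved that the two-stage spline smoothing estimator and the partial regression estimator of the parametric component of a partially linear model are asymptotically normal at the parametric rate when the smoothing parameter minimizes generalized cross validation (GCV) or Mallows' $C_L$ over a prescribed interval. We give a short, self-contained proof. Minimality of either criterion bounds a weighted norm of the residual vector, and this norm bounds the bias. No risk expansion, eigenvalue asymptotics or maximal inequality is used. We keep their model and search interval, but require only finite variances and $m\ge2$ square-integrable derivatives, where $m$ is the order of the penalty, with no boundary conditions. For the two-stage estimator we keep their quantile design. For partial regression, any distinct nonrandom design points are allowed.

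*Key words and phrases.* Partial splines, partial regression, semiparametric regression, generalized cross validation, Mallows' $C_L$.

## 1. Introduction

This paper gives a new proof of the main theorems of Chen and Shiau (1994). They concern the model

$$
y_{in}=x_{in}^T\beta+g(t_{in})+e_{in},\qquad x_{in}=h(t_{in})+z_{in},\qquad i=1,\dots,n. \tag{1}
$$

Here $t_{in}\in[0,1]$, the parameter of interest is $\beta\in\mathbb R^d$, the functions $g$ and $h=(h_1,\dots,h_d)^T$ are unknown and smooth, and $e_{in}$ and $z_{in}$ are centered random errors. Write $\mathbf f=(f(t_{1n}),\dots,f(t_{nn}))^T$ for the vector of values of a function $f$, and put $g_0=g+\beta^Th$. In matrix form, (1) reads

$$
X=H+Z,\qquad y=X\beta+\mathbf g+e=\mathbf g_0+Z\beta+e .
$$

For $f$ in the Sobolev space $W_2^m[0,1]$, let $J(f)=\int_0^1(f^{(m)})^2$. The spline smoother $S_\lambda$ sends $y$ to the vector of values of the minimizer of $n^{-1}\|y-\mathbf f\|^2+\lambda J(f)$. Set $M_\lambda=I-S_\lambda$. We consider three estimators.

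(i) The *partial spline estimator* [Engle, Granger, Rice and Weiss (1986)]:
$$\hat\beta_\lambda=(X^TM_\lambda X)^{-1}X^TM_\lambda y .$$

(ii) The *partial regression estimator* [Denby (1986), Speckman (1988)]:
$$\hat\beta_{1\lambda}=(X^TM_\lambda^2X)^{-1}X^TM_\lambda^2y .$$

(iii) The *two-stage spline smoothing estimator* [Chen and Shiau (1991)]:
$$\hat\beta_{0\lambda}=(X^TM_\lambda^3X)^{-1}X^TM_\lambda^2y .$$

Heckman (1986) obtained asymptotic normality of (i) for constant $h$. Rice (1986) showed that in general (i) attains the rate $n^{-1/2}$ only if $g$ is undersmoothed. Speckman (1988), for kernels, and Chen and Shiau (1991), for splines, showed that (ii) and (iii) avoid this difficulty when $\lambda$ is deterministic. They conjectured that $\lambda$ could also be chosen by the GCV method of Craven and Wahba (1979).

Chen and Shiau (1994) proved the conjecture for splines, and also treated the $C_L$ criterion of Mallows (1973). Hong (1999) later studied kernel smoothing with an automatic bandwidth. The general results of Li (1986) and Kneip (1994) do not apply directly, since the hat matrices of (ii) and (iii) are not known to have a common eigenbasis.

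The proof of Chen and Shiau (1994) expands the risk, shows that each criterion approximates the risk uniformly, and thereby locates the selected $\lambda$. It relies on the sharp bias and trace asymptotics of Speckman (1981), on a maximal inequality of Serfling (1970) applied over a partition of the search interval, and on a long list of estimates for quadratic forms.

Our proof works with the residual vector $r$ and the norm

$$
\|v\|_\lambda=(v^TS_\lambda v)^{1/2}.
$$

By the Cauchy–Schwarz inequality, the only troublesome term in the normal equations is at most a constant times $\sqrt{n\lambda}\,\|r\|_\lambda$. For partial regression, halving $\lambda$ lowers the residual sum of squares by at least $\frac12\|r\|_\lambda^2$. At a minimizer of GCV or $C_L$, this gain cannot exceed the complexity penalty, which is of order $\operatorname{tr}S_{\lambda/2}$. Since $\lambda\operatorname{tr}S_\lambda\to0$, the troublesome term is $o_p(\sqrt n)$. For the two-stage estimator, the same comparison produces one additional term, which we bound in Section 4. Uniformity in $\lambda$ is automatic, because $\|v\|_\lambda$ is nonincreasing in $\lambda$ and $\sqrt\lambda\,\|v\|_\lambda$ is nondecreasing.

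Several ingredients have precedents. Residual norms weighted in this way occur in the stopping and parameter choice rules of Blanchard and Mathé (2012) and Jin and Mathé (2013). Bounding random sums by the Cauchy–Schwarz inequality in a $\lambda$-dependent norm is a device used for splines by Eggermont and LaRiccia (2009). Bounding eigenvalues by piecewise polynomial approximation is classical; see Birman and Solomjak (1967). What we add is the direct passage from minimality of the criterion to negligibility of the bias. Beyond the variational definition of splines, we use only elementary linear algebra and probability.

Section 2 states the results and deduces them from one lemma and two propositions, which are proved in Sections 3–5. Chen and Shiau (1994) also derive, as a by-product, the rate of the risk-minimizing $\lambda$. We neither use nor reprove that statement.

## 2. Selection rules and main results

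Let $j=0$ refer to the two-stage method and $j=1$ to partial regression. The hat matrices are

$$
A_{j\lambda}=S_\lambda+M_\lambda^{2-j}X(X^TM_\lambda^{3-j}X)^{-1}X^TM_\lambda^2 .
$$

The residual vectors $r_{j\lambda}=(I-A_{j\lambda})y$ satisfy

$$
r_{j\lambda}=M_\lambda y-M_\lambda^{2-j}X\hat\beta_{j\lambda},\qquad X^TM_\lambda r_{j\lambda}=0. \tag{2}
$$

The GCV and $C_L$ criteria are

$$
V_j(\lambda)=\frac{n^{-1}\|r_{j\lambda}\|^2}{(1-n^{-1}\operatorname{tr}A_{j\lambda})^2},
\qquad
C_{jL}(\lambda)=n^{-1}\|r_{j\lambda}\|^2+2n^{-1}\sigma^2\operatorname{tr}A_{j\lambda},
$$

where $\sigma^2$ is the error variance. Let $\hat\lambda_{jG}$ and $\hat\lambda_{jC}$ be any measurable minimizers of these criteria over

$$
\Lambda=[\lambda_1,\lambda_2],\qquad \lambda_1=n^{-2m/5}\log^mn,
$$

where $\lambda_2\ge\lambda_1$ is any nonrandom sequence tending to zero. This includes the choice $\lambda_2=n^{-\delta_2}$, $0<\delta_2<2m/(4m+1)$, of Chen and Shiau (1994). By Lemma 1(c) below, with probability tending to one all the inverses above exist for every $\lambda\in\Lambda$. Definitions off that event are immaterial.

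We use the following conditions.

**(B1)** The $z_{in}$ are i.i.d. with mean zero and positive definite covariance matrix $\Sigma$. The $e_{in}$ are i.i.d. with mean zero and finite variance $\sigma^2$, and are independent of $Z$. Neither distribution depends on $n$.

**(B2)** $m\ge2$, and $g,h_1,\dots,h_d$ are fixed functions in $W_2^m[0,1]$.

**(B3)** The points $t_{1n},\dots,t_{nn}$ are nonrandom and distinct.

**(B4)** For some probability density $p$ on $[0,1]$, $\int_0^{t_{in}}p(t)\,dt=(2i-1)/2n$ for all $i$ and $n$.

These hold under conditions (A1)–(A5) of Chen and Shiau (1994), where the independence of $e$ and $Z$ is implicit in the conditioning arguments. Condition (B4) is their (A3). We do not need their fourth moments, their condition $J(g_0)>0$, or the $2m$ derivatives and boundary conditions in their (A5). The following theorems therefore contain their Theorems 1–3.

**THEOREM 1.** *Assume* (B1)–(B4), *and let $\hat\lambda$ be $\hat\lambda_{0G}$ or $\hat\lambda_{0C}$. Then $\sqrt n(\hat\beta_{0\hat\lambda}-\beta)\to N(0,\sigma^2\Sigma^{-1})$ in distribution.*

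**THEOREM 2.** *Assume* (B1)–(B3), *and let $\hat\lambda$ be $\hat\lambda_{1G}$ or $\hat\lambda_{1C}$. Then $\sqrt n(\hat\beta_{1\hat\lambda}-\beta)\to N(0,\sigma^2\Sigma^{-1})$ in distribution.*

**THEOREM 3.** *Assume* (B1)–(B3), *and suppose that $h_1,\dots,h_d$ are polynomials of degree less than $m$. Then $\sqrt n(\hat\beta_{\hat\lambda}-\beta)\to N(0,\sigma^2\Sigma^{-1})$ in distribution for every random $\hat\lambda$ with values in $\Lambda$, in particular for the GCV and $C_L$ choices.*

The selection rule enters only through the next two propositions.

**PROPOSITION 1.** *In the setting of Theorem 1, $\hat\lambda\,\|r_{0\hat\lambda}\|_{\hat\lambda}^2\to0$ in probability.*

**PROPOSITION 2.** *In the setting of Theorem 2, $\hat\lambda\,\|r_{1\hat\lambda}\|_{\hat\lambda}^2\to0$ in probability.*

Throughout, the symbols $O$, $O_p$ and $o_p$ are uniform over the smoothing parameters in $\Lambda$. For example, $a_\lambda=O_p(b_\lambda)$ means that $\sup_{\lambda\in\Lambda}\|a_\lambda\|/b_\lambda$ is bounded in probability. Such bounds remain valid at random values of $\lambda$. We take $n$ so large that $n>m$ and $\lambda_2\le1$.

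**LEMMA 1.** *Assume* (B1)–(B3), *and let $l\in\{1,2,3,4\}$ and $j\in\{0,1\}$.*

(a) *If $\xi$ is $Z\beta+e$ or a column of $Z$, then $\|\xi\|_\lambda=O_p(n^{2/15})$ and $\sqrt\lambda\,\|\xi\|_\lambda=o_p(1)$.*

(b) *$Z^TM_\lambda^lX=Z^TZ+o_p(\sqrt n)$ and $Z^TM_\lambda^ly=Z^TZ\beta+Z^Te+o_p(\sqrt n)$.*

(c) *$n^{-1}X^TM_\lambda^lX=\Sigma+o_p(1)$, $\hat\beta_{j\lambda}=O_p(1)$ and $\|r_{j\lambda}\|=O_p(\sqrt n)$.*

(d) *There is a constant $C$ such that $\|H^TM_\lambda v\|\le C\sqrt{n\lambda}\,\|v\|_\lambda$ for all $v\in\mathbb R^n$.*

**PROOF OF THEOREMS 1 AND 2.** Substituting $X^T=Z^T+H^T$ in the second equation of (2) gives

$$
Z^TM_\lambda^{3-j}X\hat\beta_{j\lambda}=Z^TM_\lambda^2y+H^TM_\lambda r_{j\lambda}.
$$

By Lemma 1(b) and (c),

$$
Z^TZ(\hat\beta_{j\lambda}-\beta)=Z^Te+H^TM_\lambda r_{j\lambda}+o_p(\sqrt n).
$$

At $\lambda=\hat\lambda$, the middle term is $o_p(\sqrt n)$ by Lemma 1(d) and Proposition 1 or 2. The law of large numbers gives $n^{-1}Z^TZ\to\Sigma$ in probability. The central limit theorem gives $n^{-1/2}Z^Te\to N(0,\sigma^2\Sigma)$ in distribution. Slutsky's theorem completes the proof. □

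**PROOF OF THEOREM 3.** The smoother reproduces polynomials of degree less than $m$, so $M_\lambda H=0$. By Lemma 1(b),

$$
\hat\beta_\lambda-\beta=(Z^TM_\lambda X)^{-1}Z^TM_\lambda(y-X\beta)
=\{Z^TZ+o_p(\sqrt n)\}^{-1}\{Z^Te+o_p(\sqrt n)\},
$$

and we conclude as before. □

## 3. Technical lemmas

Conditions (B1)–(B3) are in force in this section.

For $v\in\mathbb R^n$, let $s_v$ be the natural spline interpolant, that is, the minimizer of $J(f)$ subject to $\mathbf f=v$. It depends linearly on $v$, so $v^TKv=nJ(s_v)$ defines a symmetric nonnegative definite matrix $K$. Since $S_\lambda y$ minimizes $\|y-v\|^2+\lambda v^TKv$, we have

$$
S_\lambda=(I+\lambda K)^{-1},\qquad M_\lambda=\lambda KS_\lambda,\qquad \mathbf f^TK\mathbf f\le nJ(f). \tag{3}
$$

The null space of $K$ consists of the vectors of values of polynomials of degree less than $m$. Let $Q$ be the orthogonal projection onto its orthogonal complement. The matrices $S_\lambda$, $M_\lambda$ and $Q$ are functions of $K$. Hence they commute, and their eigenvalues lie in $[0,1]$.

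**LEMMA 2.** *Let $0<\lambda\le1$.*

(a) *$\|M_\lambda v\|_\tau\ge\frac12\lambda\|Qv\|_\tau$ for all $v\in\mathbb R^n$ and $\tau>0$.*

(b) *$1\le\operatorname{tr}S_\lambda\le C\lambda^{-1/(2m-1)}$, where $C$ depends only on $m$.*

**PROOF.** Let $\kappa_1\le\dots\le\kappa_n$ be the eigenvalues of $K$; the first $m$ vanish. Split $[0,1]$ into $k$ equal intervals. Let $E_k$ be the space of vectors of values of functions that are polynomials of degree less than $m$ on each interval. Then $\dim E_k\le km$.

On each interval, replace $s_v$ by its Taylor polynomial of degree $m-1$ at the left endpoint. By the integral form of the remainder and the Cauchy–Schwarz inequality, the squared error at every point is at most $k^{1-2m}J(s_v)$. Thus the squared distance from $v$ to $E_k$ is at most $k^{1-2m}v^TKv$. For $v\perp E_k$, this says that $v^TKv\ge k^{2m-1}\|v\|^2$. By the minimax characterization of eigenvalues,

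$$
\kappa_{km+1}\ge k^{2m-1}\qquad\text{whenever } k\ge1 \text{ and } km<n.
$$

Taking $k=1$ shows that the nonzero eigenvalues of $M_\lambda$ are at least $\lambda/(1+\lambda)\ge\lambda/2$, which gives (a). For (b), group the eigenvalues in blocks of $m$:

$$
m\le\operatorname{tr}S_\lambda\le m+m\sum_{k\ge1}\frac1{1+\lambda k^{2m-1}}
\le m+m\lambda^{-1/(2m-1)}\int_0^\infty\frac{dx}{1+x^{2m-1}} .\qquad\square
$$

For $m\ge2$ we have $2m/\{5(2m-1)\}\le4/15$ and $1-2m/5\le1/5$. Therefore

$$
\operatorname{tr}S_{\lambda_1}+n\lambda_1=O(n^{4/15}),\qquad \sup_{\lambda\in\Lambda}\lambda\operatorname{tr}S_\lambda\to0. \tag{4}
$$

**LEMMA 3.** *Let $u,v\in\mathbb R^n$, $f\in W_2^m[0,1]$ and $\lambda>0$, and let $l$ be a positive integer.*

(a) *As $\lambda$ increases, $\|v\|_\lambda$ is nonincreasing and $\sqrt\lambda\,\|v\|_\lambda$ is nondecreasing. If $B$ is a function of $K$ with eigenvalues in $[0,1]$, then $\|Bv\|_\lambda\le\|v\|_\lambda\le\|v\|$.*

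(b) *$|u^T(I-M_\lambda^l)v|\le l\,\|u\|_\lambda\|v\|_\lambda$.*

(c) *$|\mathbf f^TM_\lambda^lv|\le\sqrt{n\lambda J(f)}\,\|v\|_\lambda$. In particular, $\|M_\lambda^l\mathbf f\|\le\sqrt{n\lambda J(f)}$.*

**PROOF.** For (a), diagonalize $K$ and note that $1/(1+\lambda\kappa)$ is nonincreasing and $\lambda/(1+\lambda\kappa)$ is increasing in $\lambda$. Part (b) follows from $0\le I-M_\lambda^l\le lS_\lambda$ and the Cauchy–Schwarz inequality. For (c), the same inequality and (3) give

$$
|\mathbf f^TM_\lambda^lv|^2=|\mathbf f^T(\lambda K)S_\lambda M_\lambda^{l-1}v|^2
\le(\lambda\mathbf f^TK\mathbf f)(v^TS_\lambda M_\lambda^{2l-1}v)\le n\lambda J(f)\|v\|_\lambda^2 .
$$

Taking $v=M_\lambda^l\mathbf f$ gives the last assertion. □

**PROOF OF LEMMA 1.** (a) The entries of $\xi$ are i.i.d. with mean zero and finite variance, so $E\|\xi\|_\lambda^2$ is a constant multiple of $\operatorname{tr}S_\lambda$. By Lemma 3(a), the supremum of $\|\xi\|_\lambda^2$ over $\Lambda$ is attained at $\lambda_1$, and that of $\lambda\|\xi\|_\lambda^2$ at $\lambda_2$. Apply Markov's inequality at these two points and use (4).

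(b) Each column of $X$, and also $y$, has the form $\mathbf f+\xi$, with $f\in W_2^m$ and $\xi$ as in (a). For a column $z$ of $Z$, Lemma 3(b), (c) and part (a) give

$$
|z^TM_\lambda^l(\mathbf f+\xi)-z^T\xi|\le\sqrt{n\lambda J(f)}\,\|z\|_\lambda+l\|z\|_\lambda\|\xi\|_\lambda=o_p(\sqrt n).
$$

(c) The norms of $y$ and of the columns of $X$ are $O_p(\sqrt n)$. By Lemma 3(c), $H^TM_\lambda^lX=O_p(n\sqrt\lambda)=o_p(n)$. The first assertion now follows from (b) and the law of large numbers. The other two follow from it, from $X^TM_\lambda^2y=O_p(n)$ and from (2).

(d) Apply Lemma 3(c) to each column of $H$. □

The next lemma contains all that we need to know about the two criteria.

**LEMMA 4.** *Let $\hat\lambda$ be $\hat\lambda_{jG}$ or $\hat\lambda_{jC}$, and put $r=r_{j\hat\lambda}$.*

(a) *Uniformly in $\tau\in\Lambda$, $\ \|r\|^2\le\|r_{j\tau}\|^2+O_p(1)\operatorname{tr}S_\tau$.*

(b) *$\hat\lambda\|r\|_{\hat\lambda}^2\,1\{\hat\lambda<2\lambda_1\}\to0$ in probability.*

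**PROOF.** (a) Since $0\le X^TM_\lambda^{4-j}X\le X^TM_\lambda^{3-j}X$, we have

$$
0\le\operatorname{tr}A_{j\lambda}\le\operatorname{tr}S_\lambda+d\le(1+d)\operatorname{tr}S_\lambda .
$$

By (4), this is less than $n$ throughout $\Lambda$ when $n$ is large. For $C_L$, minimality gives $\|r\|^2\le\|r_{j\tau}\|^2+2\sigma^2\operatorname{tr}A_{j\tau}$. For GCV, it gives $\|r\|^2\le nV_j(\hat\lambda)\le nV_j(\tau)$, and hence

$$
\|r\|^2(1-2n^{-1}\operatorname{tr}A_{j\tau})\le\|r\|^2(1-n^{-1}\operatorname{tr}A_{j\tau})^2\le\|r_{j\tau}\|^2 .
$$

It remains to use $n^{-1}\|r\|^2=O_p(1)$.

(b) By (2),

$$
r_{j\lambda}=\bigl(M_\lambda\mathbf g_0-M_\lambda^{2-j}H\hat\beta_{j\lambda}\bigr)+\bigl(M_\lambda(Z\beta+e)-M_\lambda^{2-j}Z\hat\beta_{j\lambda}\bigr).
$$

Lemmas 3(a), (c) and 1(a), (c) give $\sqrt\lambda\,\|r_{j\lambda}\|_\lambda=O_p(\sqrt n\,\lambda)+o_p(1)$. Finally, $\sqrt n\,\lambda_1\to0$ by (4). □

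In view of Lemma 4(b), we may prove Propositions 1 and 2 on the event $\hat\lambda\ge2\lambda_1$, and we work on this event from now on. We compare $\hat\lambda$ with values $\tau\in[\lambda_1,\hat\lambda/2]$ by means of the identity

$$
M_\tau=RM_{\hat\lambda},\qquad R=I-\theta S_\tau,\qquad \theta=1-\tau/\hat\lambda\in[\tfrac12,1). \tag{5}
$$

To check it, observe that for an eigenvalue $\kappa$ of $K$, the corresponding eigenvalue of $R$ is $\tau(1+\hat\lambda\kappa)/\{\hat\lambda(1+\tau\kappa)\}$. Note that $0\le R\le I$.

## 4. Proof for the two-stage spline smoothing estimator

**PROOF OF PROPOSITION 1.** Write $r=r_{0\hat\lambda}$ and $\hat\beta=\hat\beta_{0\hat\lambda}$. We first show that, uniformly in $\tau\in[\lambda_1,\hat\lambda/2]$ and with probability tending to one,

$$
\|r\|_\tau^2\le O_p(1)\operatorname{tr}S_\tau+5\|M_\tau y\|_\tau^2 . \tag{6}
$$

Put $u=M_\tau y$ and $w=u-M_\tau^2X\hat\beta$. Thus $w$ is the residual at $\tau$ before $\beta$ is refitted. By (2) and (5),

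$$
w=R(Rr)+(I-R)u .
$$

In an orthonormal eigenbasis of $K$, each coordinate of $w$ is a convex combination of the corresponding coordinates of $Rr$ and $u$. By convexity of the square, and since $R^3\le R$,

$$
\|w\|^2\le r^TRr+u^T(I-R)u\le\|r\|^2-\tfrac12\|r\|_\tau^2+\|u\|_\tau^2 . \tag{7}
$$

Also, $\|w\|_\tau\le\|r\|_\tau+\|u\|_\tau$ by Lemma 3(a).

To account for refitting, put $b=\hat\beta_{0\tau}-\hat\beta$ and $q=M_\tau Xb$. By (2), $w=r_{0\tau}+M_\tau q$ and $q^Tr_{0\tau}=0$. Hence

$$
\begin{aligned}
\|w\|^2-\|r_{0\tau}\|^2&=\|M_\tau q\|^2-2q^TS_\tau r_{0\tau}\\
&=\|M_\tau q\|^2+2q^TS_\tau M_\tau q-2q^TS_\tau w\\
&\ge\|M_\tau q\|^2-2\|q\|_\tau\|w\|_\tau .
\end{aligned}
$$

Now $\|M_\tau q\|^2=b^TX^TM_\tau^4Xb$ and $\|q\|_\tau^2=b^TX^T(M_\tau^2-M_\tau^3)Xb$. By Lemma 1(c), with probability tending to one, $\|M_\tau q\|^2\ge8\|q\|_\tau^2$ for all $\tau$. The last line of the display is then at least $-\frac18\|w\|_\tau^2$. Combining this with (7), we obtain

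$$
\|r_{0\tau}\|^2\le\|w\|^2+\tfrac18\|w\|_\tau^2\le\|r\|^2-\tfrac14\|r\|_\tau^2+\tfrac54\|u\|_\tau^2 .
$$

Lemma 4(a) now yields (6).

We apply (6) together with the bound $\|M_\tau y\|_\tau\le\|M_\tau\mathbf g_0\|+\|Z\beta+e\|_\tau$. The choice of $\tau$ depends on $g_0$.

*Case 1: $g_0$ agrees $p(t)\,dt$-almost everywhere with a polynomial $P$ of degree less than $m$.* Put $f=g_0-P$ and $t_{0n}=0$. By (B4), each interval $[t_{i-1,n},t_{in}]$ has positive mass, so it contains a zero of $f$. Therefore

$$
\|M_\tau\mathbf g_0\|=\|M_\tau\mathbf f\|\le\sum_{i=1}^n|f(t_{in})|\le\int_0^1|f'|<\infty .
$$

By Lemma 1(a), $\tau\|M_\tau y\|_\tau^2=o_p(1)$. Taking $\tau=\hat\lambda/2$ and using Lemma 3(a), (6) and (4), we get

$$
\hat\lambda\|r\|_{\hat\lambda}^2\le2\tau\|r\|_\tau^2=o_p(1).
$$

*Case 2: there is no such polynomial.* Then $1,t,\dots,t^{m-1},g_0$ are linearly independent in $L_2(p)$. By (B4), the empirical distribution of the design converges weakly to $p(t)\,dt$. The empirical Gram matrix of these continuous functions therefore has a positive definite limit. It follows that $\|Q\mathbf g_0\|^2\ge cn$ for some $c>0$ and all large $n$.

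Take $\tau=\lambda_1$. By (6), (4) and Lemmas 3(c) and 1(a),

$$
\|r\|_\tau=O_p(n^{2/15}). \tag{8}
$$

On the other hand, $r=M_{\hat\lambda}v$ with $v=y-M_{\hat\lambda}X\hat\beta$. Lemmas 3(a), (c) and 1(a), (c) give

$$
\|v-\mathbf g_0\|_\tau\le\|M_{\hat\lambda}H\hat\beta\|+\|Z\beta+e\|_\tau+\|Z\hat\beta\|_\tau=o_p(\sqrt n).
$$

Moreover, by (3),

$$
\|Q\mathbf g_0\|_\tau^2=\|Q\mathbf g_0\|^2-\mathbf g_0^TM_\tau\mathbf g_0\ge cn-n\lambda_1J(g_0).
$$

So Lemma 2(a) gives

$$
\|r\|_\tau\ge\tfrac12\hat\lambda\|Qv\|_\tau\ge\tfrac12\hat\lambda\sqrt n\,\{\sqrt c-o_p(1)\}.
$$

Thus $\hat\lambda=O_p(n^{-1/2})\|r\|_\tau$. By Lemma 3(a) and (8),

$$
\hat\lambda\|r\|_{\hat\lambda}^2\le\hat\lambda\|r\|_\tau^2=O_p(n^{-1/2})\|r\|_\tau^3=O_p(n^{-1/10}).\qquad\square
$$

## 5. Proof for the partial regression estimator

**PROOF OF PROPOSITION 2.** Write $r=r_{1\hat\lambda}$ and take $\tau=\hat\lambda/2$, so that $R=I-\frac12S_\tau$ in (5). The estimator $\hat\beta_{1\tau}$ minimizes $\|M_\tau(y-Xb)\|^2$ over $b\in\mathbb R^d$. Hence

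$$
\|r_{1\tau}\|^2\le\|M_\tau(y-X\hat\beta_{1\hat\lambda})\|^2=\|Rr\|^2\le r^TRr=\|r\|^2-\tfrac12\|r\|_\tau^2 .
$$

Lemma 4(a) gives $\|r\|_\tau^2=O_p(1)\operatorname{tr}S_\tau$. By Lemma 3(a) and (4),

$$
\hat\lambda\|r\|_{\hat\lambda}^2\le2\tau\|r\|_\tau^2=O_p(1)\,\tau\operatorname{tr}S_\tau=o_p(1).\qquad\square
$$
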